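\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}

\title{Expectations Suffice: Convergence of the Relaxed\\ Risk-Sensitive Critic through Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal-difference critics learn from a single Markov trajectory, so each update is biased given the past. Proofs of almost-sure convergence usually handle this bias with a Poisson equation, a perturbed test function, or a mixing window. We give a shorter proof of the convergence theorem of Jonnalagadda, Namboori, Ganguly, and Joseph for the Relaxed-RSTD critic. We write the bias as a telescoping sum over all earlier updates and apply the mixing bound to each term. This shows that the expected squared errors, weighted by the step sizes, are summable. Squaring one deterministic inequality then gives almost-sure convergence. The proof uses no martingale convergence theorem and no limiting ODE, and it covers every deterministic Robbins--Monro step-size sequence. It keeps the original ridge threshold and lowers the constant $4$ in the finite-sample bound to any number greater than $1$.
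\end{abstract}

\section{Introduction}\label{sec:intro}

Risk-sensitive reinforcement learning with exponential utility replaces the expectation in the Bellman equation by a log-exponential average, which is hard to estimate from one transition. \citet{source} relax this term and obtain the Relaxed-RSTD critic, which they analyze as stochastic gradient descent (SGD) on a regularized squared residual. Their Theorem~2 states that this objective is strongly convex above an explicit ridge threshold, that the iterates converge almost surely, and that the mean-square error is $O(1/t)$ for conditionally unbiased gradients.

We take that result as the main theorem of their paper, following their Appendix~E.5. Their abstract also gives a central place to the contraction of the Bellman operator. We include a short proof of the contraction and of their policy-iteration theorem, but that argument is classical and we claim no novelty for it. We do not treat their actor.

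The difficult part of the critic theorem is almost-sure convergence. The samples are Markovian, and the step sizes are only required to satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. This paper provides the following.
\begin{itemize}
\item \textbf{Almost-sure convergence from expectations:} one telescoping identity bounds the Markov bias (Lemma~\ref{lem:bias}), and one squared inequality gives pathwise convergence (Lemma~\ref{lem:square}). Besides the assumed mixing bound, the only probabilistic tools are the tower property and Tonelli's theorem.
\item \textbf{Explicit finite-sample bound:} the same drift inequality gives the $O(1/t)$ bound with a smaller leading constant and an explicit remainder.
\item \textbf{Rate under Markov sampling:} the order $O(1/t)$ persists without conditional unbiasedness (Corollary~\ref{cor:markov}).
\end{itemize}

\section{Related Work}\label{sec:related}

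The proof of \citet[Appendix~C.1]{source} uses six lemmas. It splits the noise into a martingale difference and a bias, treats them by martingale convergence and by a covariance and Borel--Cantelli argument, and then invokes the stochastic approximation theory of \citet{borkar}. We replace these steps, one of which is incomplete as written (Remark~\ref{rem:gap}). Our strong-convexity argument is their Hessian estimate, shortened by differentiating along a line. For tabular exponential-utility algorithms, see \citet{thoppe} and \citet{naskar}.

There are three standard treatments of Markov noise. The first solves a Poisson equation \citep{bmp}. A compact recent version is that of \citet{liu}, who add a Poisson correction to the Lyapunov function and apply an almost-supermartingale theorem. Its residual contains $|\alpha_{t+1}-\alpha_t|$, which need not be summable here. The second conditions on the past at a lag $k_t$ comparable to the mixing time \citep{bhandari,sun,mitra}. The almost-sure result of \citet{alacaoglu} follows this route and assumes $\sum_t k_t\alpha_t\alpha_{t-k_t}<\infty$. These works allow more general problems in other respects, but neither route covers all the step sizes in the critic theorem (Remark~\ref{rem:steps}). The third is the perturbed test function method of \citet{kushner}. It accommodates irregular steps by adding a weighted sum of predicted future noise, and then uses martingale and ODE arguments. Lemma~\ref{lem:bias} is closest to the last two methods. It uses every lag at once, and can be read as the perturbed test function estimate taken in expectation and summed in the other order. In this form there is no lag to choose and no auxiliary process to construct.

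The remaining ingredients are known. Lemma~\ref{lem:square} is a version of a sequence lemma of \citet{alber}. Such lemmas were used for stochastic optimization by \citet{mairal} and \citet{li}, and with Markov sampling by \citet{sun}, whose proof counts excursions. Our proof by squaring is a discrete form of a device used for variants of Barb\u{a}lat's lemma \citep{tao,farkas}. The finite-sample recursion is of the type studied by \citet{chung}, and we solve it with the quadratic weights of \citet{lacoste}. The Bellman argument goes back to \citet{blackwell} and \citet{denardo}.

\section{Risk-Sensitive MDP}\label{sec:mdp}

Fix a finite MDP $(\mathcal S,\mathcal A,P,r)$, a discount $\gamma\in[0,1)$, and a risk parameter $\beta\in\mathbb R$. Put $\rho_\beta[Y]=\beta^{-1}\log\E e^{\beta Y}$ for $\beta\ne0$ and $\rho_0[Y]=\E Y$. For $U:\mathcal S\to\mathbb R$ and a deterministic policy $\pi$, let
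\[
Q_U(s,a)=r(s,a)+\gamma\rho_\beta[U(s')\mid s,a],\qquad
\T^\pi U(s)=Q_U(s,\pi(s)),\qquad
\T^*U(s)=\max_aQ_U(s,a).
\]

\begin{proposition}[Contraction and policy iteration]\label{prop:pi}
The operators $\T^\pi$ and $\T^*$ are $\gamma$-contractions in the sup-norm. Their unique fixed points satisfy $U^*=\max_\pi U^\pi$. If $\pi_{n+1}$ is greedy for $U^{\pi_n}$ for every $n$, then $U^{\pi_n}$ is nondecreasing in $n$ and converges to $U^*$.
\end{proposition}

This collects Lemmas~1--3 and Theorem~1 of \citet{source}. It is proved in Section~\ref{app:bellman} and is not needed for the critic analysis.

\section{Relaxed Risk-Sensitive TD-Learning}\label{sec:critic}

\subsection{Objective and Assumptions}

Fix a policy $\pi$, possibly randomized, and let $p$ be the transition matrix of its state chain. The critic has parameters $x=(\theta,\omega)$. It approximates the scaled value by $\phi(s)^\top\theta$ and models the next state by a positive probability vector $q(\cdot\mid s;\omega)$, such as a softmax. Its residual on a transition $(s,a,s')$ is
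\[
\delta(x)=\beta r(s,a)+\gamma\sum_{\bar s}q(\bar s\mid s;\omega)\,\phi(\bar s)^\top\theta+\gamma\log q(s'\mid s;\omega)-\phi(s)^\top\theta .
\]

\begin{assumption}[Ergodicity]\label{ass:mix}
The chain has a stationary law $\nu$, and there are $M<\infty$ and $\eta\in(0,1)$ such that $\sum_{s'}|p^n(s,s')-\nu(s')|\le M\eta^n$ for all $s$ and all $n\ge0$.
\end{assumption}

\begin{assumption}[Bounds and smoothness]\label{ass:smooth}
The domain $\X=\mathcal K\times\Omega$ is convex and compact, and $q$ is $C^2$ in $\omega$ on a neighborhood of $\Omega$. Throughout $\X$, for all states and actions,
\begin{gather*}
|r|\le R_{\max},\qquad\|\phi\|\le B_\phi,\qquad\|\theta\|\le B_\theta,\\
|\log q|\le B_q,\qquad\|\nabla_\omega\log q\|\le C_\omega,\qquad\|\nabla^2_\omega\log q\|\le C'_\omega .
\end{gather*}
\end{assumption}

\begin{assumption}[Step sizes]\label{ass:step}
The deterministic steps $\alpha_t\ge0$ satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
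\end{assumption}

The hypotheses of \citet{source} imply these assumptions. Assumption~\ref{ass:mix} holds for every finite irreducible aperiodic chain \citep[Theorem~4.9]{levin}. With $s\sim\nu$, $a\sim\pi(\cdot\mid s)$, and $s'\sim P(\cdot\mid s,a)$, the objective is
\[
F(x)=\ell(x)+\tfrac\lambda2\|x\|^2,\qquad \ell(x)=\tfrac12\E[\delta(x)^2].
\]
The ridge threshold is $L_H=D_{\max}H_{\max}$, where
\[
D_{\max}=|\beta|R_{\max}+(1+\gamma)B_\phi B_\theta+\gamma B_q,\qquad
H_{\max}=\gamma\bigl[C'_\omega+B_\phi C_\omega+B_\phi B_\theta(C_\omega^2+C'_\omega)\bigr].
\]
This is exactly the threshold of \citet{source} when $B_q=C_q+L_qB_\omega$. In their notation, $C_q$ bounds $|\log q|$ at $\omega=0$, $L_q$ is a Lipschitz constant of $\log q$, and $B_\omega$ bounds $\|\omega\|$, so this choice of $B_q$ is admissible.

\subsection{Update and Convergence}

The update is
\begin{equation}\label{eq:sgd}
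x_{t+1}=x_t-\alpha_tg_t,\qquad g_t=g(x_t;s_t,a_t,s_{t+1},\bar s_{t+1}).
\end{equation}
Given $\mathcal H_t=\sigma(s_i,x_i:i\le t)$, the pair $(a_t,s_{t+1})$ is drawn from $\pi$ and $P$ at $s_t$, and $\bar s_{t+1}$ is drawn independently from $q(\cdot\mid s_t;\omega_t)$. The sample gradient $g$ may be any function that is $C^1$ in $x$ near $\X$. This includes the exact sample gradient $\delta\nabla\delta+\lambda x$. It also includes the one-draw score-function estimator of \citet[Appendix~C.1]{source}, which is a polynomial in $x$, $\log q$, and $\nabla_\omega\log q$.

By compactness, $G=\max\|g\|$ is finite. Also $\E[g_t\mid\mathcal H_t]=h(x_t,s_t)$, where
\[
h(x,s)=\sum_{a,s',\bar s}\pi(a\mid s)P(s'\mid s,a)\,q(\bar s\mid s;\omega)\,g(x;s,a,s',\bar s)
\]
is $C^1$ in $x$. The stationary mean-gradient hypothesis of the original theorem reads
\begin{equation}\label{eq:mean}
\sum_s\nu(s)h(x,s)=\nabla F(x)\qquad(x\in\X).
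\end{equation}

\begin{theorem}[{Theorem~2 of \citealp{source}, with a sharper constant}]\label{thm:main}
Under Assumptions~\ref{ass:mix}--\ref{ass:step}, suppose that $\mu=\lambda-L_H>0$. Then $F$ is $\mu$-strongly convex on $\X$ and has exactly one minimizer $x^*$ there. If Equation~\ref{eq:mean} holds and the iterates remain in $\X$, then the following statements hold, with $\Delta_t=\E\|x_t-x^*\|^2$.

\smallskip\noindent\textbf{Almost-sure convergence.} With probability one, $x_t\to x^*$.

\smallskip\noindent\textbf{Finite-sample bound.} Suppose also that $\E[g_t\mid\mathcal F_t]=\nabla F(x_t)$, where $\mathcal F_t=\sigma(s_i,a_i,r_i,x_i:i\le t)$. Let $L=L_0+\lambda$, where $\|\nabla^2\ell\|\le L_0$ on $\X$, and let $\sigma^2$ satisfy
\begin{equation}\label{eq:moment}
\E\|g_t\|^2\le L^2\Delta_t+\sigma^2\qquad\text{for all }t.
\end{equation}
When $\nabla F(x^*)=0$, every uniform bound $\sigma^2$ on the noise $\E\|g_t-\nabla F(x_t)\|^2$ has this property. In all cases, $\sigma^2=G^2$ has this property and bounds the noise. If $\alpha_t=1/(\mu t)$ for $t\ge1$ and $\kappa=L/\mu$, then for all integers $t\ge T\ge3$,
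\begin{equation}\label{eq:rate}
\Delta_t\le e^{\kappa^2/(T-2)}\left(\frac{\sigma^2}{\mu^2t}+\frac{T^2\Delta_T}{t^2}\right).
\end{equation}
For $T=\lceil\kappa^2\rceil+2$ the prefactor is at most $e<4$, so $\Delta_t\le4\sigma^2/(\mu^2t)+O(t^{-2})$.
\end{theorem}

A larger $T$ brings the leading constant as close to $1$ as desired. Conditional unbiasedness is restrictive along a single trajectory, because $\mathcal F_t$ contains the current state. The order of the rate does not depend on it.

\begin{corollary}[Rate under Markov sampling]\label{cor:markov}
Under the hypotheses for almost-sure convergence in Theorem~\ref{thm:main}, the steps $\alpha_t=1/(\mu t)$, $t\ge1$, give $\Delta_t=O(1/t)$.
\end{corollary}

Rates of this order under Markov noise are also known through the Poisson equation \citep[see, e.g.,][]{liu}. Section~\ref{app:critic} proves the theorem and the corollary.

\section{Conclusion}

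Both convergence claims for Relaxed-RSTD follow from one inequality for the expected squared error. An update made $n$ steps ago contributes to the present bias at most a constant times its step size times $\eta^n$. Square summability of the steps therefore controls the total weighted bias. Since the iterates move by $O(\alpha_t)$ per step, this bound in expectation already forces convergence on almost every path.

\appendix

\section{Bellman Operators and Policy Iteration}\label{app:bellman}

\begin{proof}[Proof of Proposition~\ref{prop:pi}]
If $Y\le Z+c$ for a constant $c$, then $\rho_\beta[Y]\le\rho_\beta[Z]+c$. This is immediate from the definition, with the order reversed twice when $\beta<0$. Hence, for $\T=\T^\pi$ or $\T=\T^*$,
\[
\max(\T U-\T V)\le\gamma\max(U-V).
\]
Thus $\T$ is monotone and a $\gamma$-contraction, and Banach's theorem gives its unique fixed point $V$. Moreover $U\le\T U$ implies $U\le V$, because then $\max(U-V)\le\gamma\max(U-V)$.

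Since $U^\pi\le\T^*U^\pi$, we get $U^\pi\le U^*$. Equality holds when $\pi$ is greedy for $U^*$, because then $\T^\pi U^*=U^*$. For $U_n=U^{\pi_n}$, the relation $U_n\le\T^*U_n=\T^{\pi_{n+1}}U_n$ gives $U_n\le U_{n+1}$. Applying $\T^{\pi_{n+1}}$ gives $\T^*U_n\le U_{n+1}$. Therefore
$0\le U^*-U_{n+1}\le\T^*U^*-\T^*U_n\le\gamma\|U^*-U_n\|_\infty$.
\end{proof}

\section{Theoretical Guarantees of the Critic}\label{app:critic}

We prove strong convexity, then almost-sure convergence, and then the rates. The closing remarks are not used in any proof.

\subsection{Strong Convexity}

\begin{lemma}[Curvature along a line]\label{lem:convex}
If $\mu=\lambda-L_H>0$, then $F$ is $\mu$-strongly convex on $\X$, has a unique minimizer $x^*$ there, and satisfies
$\langle x-x^*,\nabla F(x)\rangle\ge\mu\|x-x^*\|^2$ for all $x\in\X$.
\end{lemma}

\begin{proof}
Fix a transition $(s,a,s')$ and write $q_j=q(j\mid s;\omega)$ and $l_j=\log q_j$. Dots denote derivatives along a unit vector $(u,v)$ in $(\theta,\omega)$-space. Since $\dot q_j=q_j\dot l_j$ and $\ddot q_j=q_j(\dot l_j^{\,2}+\ddot l_j)$,
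\[
\ddot\delta=\gamma\ddot l_{s'}+\gamma\sum_jq_j\Bigl[2\dot l_j\,\phi(j)^\top u+(\dot l_j^{\,2}+\ddot l_j)\,\phi(j)^\top\theta\Bigr].
\]
The bounds $|\dot l_j|\le C_\omega\|v\|$, $|\ddot l_j|\le C'_\omega$, and $2\|u\|\|v\|\le1$ give $|\ddot\delta|\le H_{\max}$. The triangle inequality gives $|\delta|\le D_{\max}$. Hence $\ddot F=\E[\dot\delta^2+\delta\ddot\delta]+\lambda\ge\mu$, which is strong convexity. As $\X$ is compact, a unique minimizer exists. Finally, add the inequalities
\[
\langle x-x^*,\nabla F(x)-\nabla F(x^*)\rangle\ge\mu\|x-x^*\|^2,\qquad\langle x-x^*,\nabla F(x^*)\rangle\ge0,
\]
which express strong convexity and optimality over the convex set $\X$.
\end{proof}

\subsection{Almost-Sure Convergence}

Put $f(x,s)=\langle x-x^*,\nabla F(x)-h(x,s)\rangle$ and $b_t=\E f(x_t,s_t)$. Conditioning on $\mathcal H_t$ and using Lemma~\ref{lem:convex} gives $\E\langle x_t-x^*,g_t\rangle\ge\mu\Delta_t-b_t$. Expanding $\|x_{t+1}-x^*\|^2$ therefore gives
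\begin{equation}\label{eq:drift}
\Delta_{t+1}\le(1-2\mu\alpha_t)\Delta_t+2\alpha_tb_t+\alpha_t^2\,\E\|g_t\|^2 .
\end{equation}

\begin{lemma}[Telescoping the bias]\label{lem:bias}
Set $\alpha_{-1}=1$. There is a constant $C$ such that $|b_t|\le CM\sum_{k=0}^t\eta^{t-k}\alpha_{k-1}$ for all $t\ge0$. Consequently $\sum_t\alpha_t|b_t|<\infty$.
\end{lemma}

\begin{proof}
Define random functions on $\mathcal S$ by $d_0=f(x_0,\cdot)$ and $d_k=f(x_k,\cdot)-f(x_{k-1},\cdot)$ for $k\ge1$. Then
\[
f(x_t,s_t)=\sum_{k=0}^td_k(s_t).
\]
The function $d_k$ is $\mathcal H_k$-measurable and has $\nu$-mean zero by Equation~\ref{eq:mean}. Each $f(\cdot,s)$ is $C^1$, hence bounded and Lipschitz on $\X$. Since $\|x_k-x_{k-1}\|\le G\alpha_{k-1}$, there is a deterministic $C$ with $\|d_k\|_\infty\le C\alpha_{k-1}$ for all $k\ge0$. By the Markov property and Assumption~\ref{ass:mix},
\[
\bigl|\E[d_k(s_t)\mid\mathcal H_k]\bigr|
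=\Bigl|\sum_s\bigl(p^{t-k}(s_k,s)-\nu(s)\bigr)d_k(s)\Bigr|
\le CM\eta^{t-k}\alpha_{k-1}.
\]
Taking expectations and summing over $k$ proves the first claim. The second follows from
\[
\sum_{0\le k\le t}\eta^{t-k}\alpha_t\alpha_{k-1}
\le\sum_{0\le k\le t}\eta^{t-k}\,\frac{\alpha_t^2+\alpha_{k-1}^2}{2}
\le\frac1{1-\eta}\sum_{j\ge-1}\alpha_j^2<\infty,
\]
where the first two sums run over both $k$ and $t$.
\end{proof}

\begin{lemma}[Slowly increasing sequences]\label{lem:square}
Under Assumption~\ref{ass:step}, let $v_t\ge0$ satisfy $\sum_t\alpha_tv_t<\infty$ and $v_{t+1}\le v_t+K\alpha_t$ for a constant $K\ge0$. Then $v_t\to0$.
\end{lemma}

\begin{proof}
Squaring the inequality and summing gives, for all $m\ge n$,
\[
v_m^2\le v_n^2+\sum_{t\ge n}\bigl(2K\alpha_tv_t+K^2\alpha_t^2\bigr).
\]
The sum tends to zero as $n\to\infty$. Also $\liminf_nv_n=0$, because $\sum_t\alpha_t=\infty$. So the right side is arbitrarily small for suitable $n$.
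\end{proof}

\begin{proof}[Proof of almost-sure convergence in Theorem~\ref{thm:main}]
Let $v_t=\|x_t-x^*\|^2$. Summing Equation~\ref{eq:drift} and using Tonelli's theorem and Lemma~\ref{lem:bias} gives
\[
2\mu\,\E\sum_t\alpha_tv_t\le\Delta_0+2\sum_t\alpha_t|b_t|+G^2\sum_t\alpha_t^2<\infty .
\]
Thus $\sum_t\alpha_tv_t<\infty$ almost surely. Moreover
\[
v_{t+1}-v_t=\langle x_{t+1}-x_t,\;x_{t+1}+x_t-2x^*\rangle\le2G\operatorname{diam}(\X)\,\alpha_t .
\]
Lemma~\ref{lem:square}, applied to each path, gives $v_t\to0$ almost surely.
\end{proof}

\subsection{Finite-Sample Bounds}

Both proofs use $W_t=(t-1)(t-2)\Delta_t$ and the identity $t(t-1)(1-2/t)=(t-1)(t-2)$.

\begin{proof}[Proof of the finite-sample bound in Theorem~\ref{thm:main}]
\textbf{Choice of $\sigma$.} Conditional unbiasedness gives
\[
\E\|\nabla F(x_t)\|^2+\E\|g_t-\nabla F(x_t)\|^2=\E\|g_t\|^2\le G^2 .
\]
If $\nabla F(x^*)=0$, the first term is at most $L^2\Delta_t$, since $\|\nabla^2F\|\le L$ on $\X$. This proves both assertions about $\sigma^2$.

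\textbf{Rate.} Since $\mathcal H_t\subseteq\mathcal F_t$, we have $h(x_t,s_t)=\nabla F(x_t)$ and hence $b_t=0$. Insert Equation~\ref{eq:moment} into Equation~\ref{eq:drift} and multiply by $t(t-1)$. For $t\ge3$ this yields
\[
W_{t+1}\le W_t+\kappa^2\Delta_t+\frac{\sigma^2}{\mu^2}
=\Bigl(1+\frac{\kappa^2}{(t-1)(t-2)}\Bigr)W_t+\frac{\sigma^2}{\mu^2}.
\]
The coefficients of $W_t$ are at least $1$, and their product over $t\ge T$ is at most $e^{\kappa^2/(T-2)}$, because $\sum_{t\ge T}\frac1{(t-1)(t-2)}=\frac1{T-2}$. Hence
\[
W_t\le e^{\kappa^2/(T-2)}\bigl(W_T+(t-T)\sigma^2/\mu^2\bigr).
\]
Divide by $(t-1)(t-2)$. Equation~\ref{eq:rate} follows from $t(t-T)\le(t-1)(t-2)$ and from $\frac{T-j}{t-j}\le\frac Tt$ for $j=1,2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
Here $\alpha_{k-1}=O(1/(k+1))$, and $\frac1{k+1}\le\frac{t-k+1}{t+1}$ for $0\le k\le t$. Since $\sum_n(n+1)\eta^n<\infty$, Lemma~\ref{lem:bias} gives $|b_t|=O(1/t)$. Multiplying Equation~\ref{eq:drift} by $t(t-1)$ and using $\|g_t\|\le G$ gives $W_{t+1}\le W_t+O(1)$. Thus $W_t=O(t)$.
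\end{proof}

\subsection{Scope of the Argument}

\begin{remark}[Projection]
Suppose that $x_0\in\X$ and that each update in Equation~\ref{eq:sgd} is followed by Euclidean projection onto $\X$. Projection does not increase the distance to $x^*$ or to $x_t$. Equation~\ref{eq:drift} and the bound $\|x_{t+1}-x_t\|\le G\alpha_t$ therefore remain valid. All the proofs apply unchanged, and confinement to $\X$ is then automatic.
\end{remark}

\begin{remark}[The full range of step sizes]\label{rem:steps}
The steps $\alpha_t=1/(\sqrt t\log t)$, $t\ge2$, satisfy Assumption~\ref{ass:step}. Conditioning at a single lag $k$ gives an error bound of order at least $\alpha_t\eta^k+k\alpha_t^2$ at time $t$. Whatever $k$ is, this is at least a constant times $1/(t\log t)$, as one sees by comparing $\eta^k$ with $t^{-1/2}$. No choice of lags makes that bound summable.

The steps $\alpha_t=1/(t+1)$ for even $t$ and $\alpha_t=1/(t+1)^2$ for odd $t$ also satisfy Assumption~\ref{ass:step}. For these steps, solvability of the Poisson equation does not imply convergence to the minimizer. Take the periodic chain $s_t=t\bmod2$, for which that equation is solvable, and $g_t=x_t-s_t$ on $[0,1]$. The stationary objective $\frac12\E(x-s)^2$ is minimized at $\frac12$. However, $\sum_t\alpha_tx_t\le x_0+\sum_t\alpha_ts_t<\infty$, so $x_t\to0$ by Lemma~\ref{lem:square}.
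\end{remark}

\begin{remark}[The tail estimate in the original proof]\label{rem:gap}
Let $Z_k$ be the step-weighted tail sum of the conditional bias from time $k$. To apply Borel--Cantelli, \citet[Appendix~C.1]{source} pass from $\E\|Z_k\|^2<\infty$ for each $k$ to $\sum_k\E\|Z_k\|^2<\infty$. That implication is not valid in general. Independent random signs with weights $1/t$ give $\E Z_k^2\ge1/k$. The proof above needs no almost-sure control of these tails, and shows that their theorem holds as stated.
\end{remark}

\end{document}
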